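# Exact Decay Rates of Peak-Age Violation in Periodic Multi-Source Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status update systems with strict freshness requirements are judged by the probability that the peak age of information (AoI) exceeds a threshold. For $n$ heterogeneous periodic sources under generalized round robin (GRR), Lin, Huang, and Hsu bounded the exponential decay of this probability in $n$. Their bounds for infinite packet queueing (IPQ) do not meet in general, and they left a tight lower bound for single packet queueing (SPQ) open. We determine the exact decay rate under both disciplines, at any load, for every fixed update of a source whose index is proportional to $n$. Transmission times are positive, i.i.d., and light-tailed. For the SPQ we also restrict atoms at the ends of their support, which excludes no continuous distribution. The SPQ rate is the value of a finite-dimensional optimization problem that tracks how the schedule slips behind the arrivals. It can be strictly smaller than the IPQ rate, and the earlier SPQ bound can fail outside the most frequently sampled group. We also find the long-run rate for the stable IPQ and, under a further support condition, for the homogeneous SPQ.

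## I. Introduction

Monitoring and control in the Internet of Things depend on how recent the available information is. The age of information (AoI) [4], [5] quantifies this as the time since the newest delivered update was generated. When an application has a hard freshness requirement, the relevant quantity is the probability that the age passes a threshold.

For a single periodic source, this probability was studied by Seo and Choi [6] and by Champati *et al.* [7]. With several sources, a scheduler must divide the channel among them. Much of the work on this problem concerns average age, including [8] and the analysis of round robin in [9]. Srivastava *et al.* [10] found the optimal large-threshold exponent of the maximum age for a fixed number of users.

The closest work to ours is that of Lin, Huang, and Hsu [1], which extends their homogeneous analysis [2]. They introduced GRR for groups of sources with different periods, and let the periods and the threshold grow linearly with the number of sources. For the IPQ, they proved upper and lower bounds on the violation probability [1, Theorems 1 and 2]. These bounds round the length of a busy period to whole iterations of the schedule, so they leave a gap in heterogeneous systems. For the SPQ, they stated an upper bound [1, Theorem 3] and asked for a tight lower bound [1, Remark 3]. The later paper [3] gives upper bounds for a randomized scheduler. To our knowledge, the exact SPQ rate has not been determined even for one group.

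The difficulty is that the SPQ does not forget a delay. When a waiting packet is replaced, the schedule falls permanently behind the arrivals. With several groups, a slip of one packet can move a whole group into a different period. The age is thus a discontinuous function of the transmission times, even after scaling, and the contraction principle of large deviations theory [14] does not apply directly.

Our contributions, under the assumptions of Section II, are as follows.

1. For the IPQ, we give the exact decay rate of each fixed update and, under stability, the exact long-run rate (Theorem 1). This part applies the many-sources method of [11]–[13] to the age formula of [1].
2. For the SPQ, under Assumption 1, we give the exact decay rate of each fixed update for arbitrary groups, periods, and load (Theorem 2). This is our main result. It answers the question of [1, Remark 3] at the exponential scale.
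3. We deduce an explicit level below which the two disciplines have the same rate, and a closed form for one group that is not overloaded. We also give a counterexample to [1, Theorem 3] and a replacement bound.
4. For the homogeneous SPQ, we find the long-run rate when a round can take either more or less than one period (Theorem 3). The limits of many sources and many updates need not commute.

Section II presents the model. Sections III and IV treat the IPQ and the SPQ. Section V compares them through examples, and Section VI concludes. Longer proofs are in the appendices.

### A. Notation

We write $[n]=\{1,\dots,n\}$, $(x)^+=\max\{x,0\}$, and $\lfloor z\rfloor_n=\lfloor nz\rfloor/n$. The last operation acts termwise on sequences. Decay rates may be $+\infty$. Statement numbers in [1] refer to its arXiv version.

## II. System Model and Problem Formulation

### A. Network model

We use the model of [1]. A base station (BS) serves $n$ sources in $\eta$ groups. Group $h$ has $n_h=\alpha_hn>0$ sources. Each of them generates a packet at times $0,d_hnb,2d_hnb,\dots$, where $b>0$ and $1=d_1<\dots<d_\eta$ are integers. We call $[rnb,(r+1)nb)$ *frame* $r$.

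GRR proceeds in rounds $r=0,1,\dots$. Round $r$ has one *block* for each group $h$ with $d_h\mid r$, in increasing order of $h$. Within a block, each source of the group transmits once, in index order. If the scheduled source has no packet, the BS waits for it. Transmissions are never interrupted, and a packet is available from the instant it is generated.

Under the IPQ, each source keeps all its packets and sends the oldest first. Under the SPQ, a new packet replaces any waiting packet of the same source.

Number the transmissions $j=1,2,\dots$ in schedule order. Transmission $j$ begins at $B_j$ and ends at $D_j=B_j+V_j$, with $D_0=0$. The $V_j$ are i.i.d. copies of a positive random variable $V$ with mean $\mu$. We assume that $\Lambda(\theta)=\log\mathbb E e^{\theta V}$ is finite for some $\theta>0$. Let $v_{\min}$ and $v_{\max}\le\infty$ be the ends of the support of $V$, and let $S_N=V_1+\dots+V_N$. The following condition is used only for the SPQ.

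**Assumption 1.** $\Pr(V=v_{\max})=0$, and either $v_{\min}<b$ or $\Pr(V=v_{\min})=0$.

Every continuous distribution satisfies this. So does the geometric transmission time of an erasure channel when $b$ exceeds one slot.

We lay the schedule on $[0,\infty)$ by assigning $[(j-1)/n,j/n)$ to transmission $j$. Each block of group $h$ is then a half-open interval of length $\alpha_h$ that does not depend on $n$. Let $a_r$ be the left end of round $r$.

### B. Age of information and problem formulation

For $k\ge2$, the peak age $A_{g,i}(k)$ of source $i$ in group $g$ is the delivery time of its $k$th update minus the generation time of its $(k-1)$th update.

Fix $g$, $k$, and $u\in(0,\alpha_g]$, and take $i=un$. We let $n\to\infty$ through the integers for which $un$ and all $\alpha_hn$ are integers. The two updates are then transmissions $j^-=np^-$ and $j^+=np^+$, where $p^-$ and $p^+$ do not depend on $n$. We seek the decay rate
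$$-\lim_{n\to\infty}\frac1n\log\Pr\big(A_{g,i}(k)\ge nx\big).$$
Put $y=x-d_gb$. We assume $y>0$, since otherwise the probability is one.

For $m\ge0$, define
$$J(m,t)=\sup_{\theta:\,\Lambda(\theta)<\infty}\{\theta t-m\Lambda(\theta)\}.$$
Let $J^+$ and $J^-$ be the same supremum restricted to $\theta\ge0$ and $\theta\le0$, respectively. These three functions are nonnegative, lower semicontinuous, convex, and positively homogeneous. In particular, they are subadditive. The function $J^+$ is nonincreasing in $m$ and nondecreasing in $t$. If $t\ge m\mu$, then $J^+=J$ and $J^-=0$. If $t\le m\mu$, then $J^-=J$ and $J^+=0$.

The Cramér function $I(v)=J(1,v)$ is finite and continuous on $(v_{\min},v_{\max})$ and infinite outside its closure. At a finite endpoint $v$, it equals $-\log\Pr(V=v)$. We use the Chernoff bound $\Pr(S_N\ge t)\le e^{-J^+(N,t)}$ and Cramér's theorem [14, Theorem 2.2.3 and Corollary 2.2.19]: for all $v$ and $\delta>0$,
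$$\lim_{N\to\infty}\frac1N\log\Pr(S_N\ge Nv)=-J^+(1,v),\qquad \liminf_{N\to\infty}\frac1N\log\Pr\big(|S_N-Nv|<N\delta\big)\ge-I(v).\tag{1}$$

## III. GRR under the IPQ

### A. Age analysis under the IPQ

The $k$th update belongs to round $r=d_g(k-1)$. For $0\le\ell\le r$, let $m_\ell=p^+-a_{r-\ell}$. The following is [1, Lemma 2] in our notation.

**Lemma 1.** Under the IPQ,
$$A_{g,i}(k)-d_gnb=D_{j^+}-rnb=\max_{0\le\ell\le r}\Big\{\sum_{j=j^+-nm_\ell+1}^{j^+}V_j-\ell nb\Big\}.\tag{2}$$

*Proof.* A transmission $j$ in round $r'$ carries a packet generated at $r'nb$. Hence $D_j=\max\{D_{j-1},r'nb\}+V_j$, and iteration gives (2). ∎

### B. Age violation probability analysis under the IPQ

**Theorem 1.** Under the IPQ, the decay rate exists and equals
$$\gamma^{\rm IPQ}(k)=\min_{0\le\ell\le d_g(k-1)}J^+(m_\ell,\,y+\ell b).\tag{3}$$

(a) Suppose that $\gamma^{\rm IPQ}(k)>0$ and that, for each minimizer $\ell$, the equation $m_\ell\Lambda'(\theta)=y+\ell b$ has a solution in the interior of the domain of $\Lambda$. Then the violation probability is $\Theta\big(n^{-1/2}e^{-n\gamma^{\rm IPQ}(k)}\big)$.

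(b) If $\mu\sum_h\alpha_h/d_h<b$, then the long-run average of $\Pr(A_{g,i}(k)\ge nx)$ over $k$ exists and has decay rate $\inf_k\gamma^{\rm IPQ}(k)$.

*Proof.* See Appendix A. ∎

For one group, the decay rate was already identified in [1], [2]. Part (b) also shows that the sum of exponents over residue classes in [1, Corollary 2] should be a minimum.

## IV. GRR under the SPQ

Assumption 1 is in force throughout this section.

### A. Age analysis under the SPQ

We track the position of the scheduler at the start of each frame. Let $X_r$ be the number of transmissions begun strictly before $rnb$.

Let $\nu_h(z)$ be the length of the part of $[0,z)$ covered by blocks of group $h$, and define
$$\psi_h(z)=\max\{z':\nu_h(z')\le\nu_h(z)+\alpha_h\}.$$
If $z$ lies in a block of group $h$, then $\psi_h(z)$ is the point with the same offset in the next such block. Otherwise, $\psi_h(z)$ is the left end of the second block of group $h$ to the right of $z$. For a sequence $\mathbf z=(z_0,z_1,\dots)$, put
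$$\Psi_r(\mathbf z)=\min_{h\in[\eta]}\psi_h(z_{r_h}),\qquad r_h=d_h\lfloor r/d_h\rfloor.\tag{4}$$
This depends only on $z_0,\dots,z_r$. We call $\mathbf z$ *feasible* if $z_0=0$ and $z_r\le z_{r+1}\le\Psi_r(\mathbf z)$ at every step.

**Lemma 2.** If $\mathbf z=(z_0,\dots,z_r)$ is feasible, then

(a) $\nu_1(\Psi_r(\mathbf z))=\nu_1(z_r)+\alpha_1$ and $\alpha_1\le\Psi_r(\mathbf z)-z_r\le1$;

(b) $\Psi_r(\lfloor\mathbf z\rfloor_n)=\lfloor\Psi_r(\mathbf z)\rfloor_n$.

*Proof.* Since $\nu_1(\psi_1(z))=\nu_1(z)+\alpha_1$, each step increases $\nu_1$ by at most $\alpha_1$. For $h\ge2$, the interval $[z_{r_h},\psi_h(z_{r_h}))$ contains the gap between two consecutive blocks of group $h$. That gap contains $d_h$ blocks of group 1. As $r-r_h\le d_h-1$,
$$\nu_1(\psi_h(z_{r_h}))\ge\nu_1(z_{r_h})+d_h\alpha_1\ge\nu_1(z_r)+\alpha_1.$$
This proves the equality in (a), and hence the lower bound. For the upper bound, sum $\nu_h(\Psi_r(\mathbf z))-\nu_h(z_r)\le\alpha_h$ over $h$.

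All block ends are multiples of $1/n$, so $z$ and $\lfloor z\rfloor_n$ lie in the same block. On each block, $\psi_h$ is either a shift by a multiple of $1/n$ or a constant equal to such a multiple. This gives (b). ∎

**Lemma 3.** The sequence $\mathbf X/n$ is feasible. Let $Y_r=n\Psi_r(\mathbf X/n)$. In frame $r$, the BS transmits without pause until the frame ends or transmission $Y_r$ is completed. In the latter case, it idles for the rest of the frame. Moreover,
$$A_{g,i}(k)=D_{j^+}-Rnb+d_gnb,\tag{5}$$
where $R$ is the least multiple of $d_g$ with $X_R\ge j^-$.

*Proof.* During frame $r$, a source of group $h$ has a waiting packet exactly when it has not begun a transmission since time $r_hnb$. The sources of each group are visited cyclically. Hence a transmission $j$ reached in frame $r$ finds a packet exactly when, for every $h$, at most $n_h$ of the transmissions $X_{r_h}+1,\dots,j$ belong to group $h$. This is the condition $j\le Y_r$, and the first claims follow by induction on $r$.

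Finally, $(R-d_g)nb\le B_{j^-}<Rnb$. So transmission $j^-$ carries the packet generated at $(R-d_g)nb$, which gives (5). ∎

These lemmas yield a bound for all $n$ and $k$. For $g=1$, it is the bound of [1, Theorem 3]. Example 2 shows that a correction is necessary for $g\ge2$.

**Proposition 1.** Let $y'=y$ if $g=1$, and $y'=y-d_gb$ otherwise. Then
$$\Pr\big(A_{g,i}(k)\ge nx\big)\le\Pr\big(S_{j^+-j^-+1}\ge ny'\big)\le e^{-nJ^+(p^+-p^-+1/n,\;y')}.$$

*Proof.* The busy time in $[Rnb,D_{j^+}]$ is at most $V_{j^-}+\dots+V_{j^+}$. By Lemmas 2(a) and 3, each frame contributing idle time to this interval contains the beginnings of $n_1$ transmissions of group 1. Their indices lie strictly between $j^-$ and $j^+$. There are only $n_1-1$ such indices if $g=1$, and $d_gn_1$ otherwise. The idle time is therefore at most $n(y-y')$. Now use (5). ∎

### B. Age violation probability analysis under the SPQ

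Write $y=qb+\tau$, where $q\ge0$ is an integer and $0<\tau\le b$.

**Definition 1.** A *violating path* consists of a positive multiple $\rho$ of $d_g$ and a strictly increasing feasible sequence $\mathbf z=(z_0,\dots,z_L)$, with $L=\rho+q$, such that
$$z_\rho\ge p^-,\qquad z_L<p^+.$$
For $r<L$, step $r$ has length $\Delta_r=z_{r+1}-z_r$ and duration $t_r=b$. It is *blocked* if $z_{r+1}=\Psi_r(\mathbf z)$. Step $L$ has length $\Delta_L=p^+-z_L$ and duration $t_L=\tau$. It is blocked if $\Psi_L(\mathbf z)<p^+$. All other steps are *free*. The cost of step $r$ is
$$c_r=\begin{cases}J(\Delta_r,b),&r<L,\ \text{free},\\ J^-(\Delta_r,b),&r<L,\ \text{blocked},\\ J^+(\Delta_L,\tau),&r=L,\ \text{free},\\ 0,&r=L,\ \text{blocked}.\end{cases}\tag{6}$$

In a free step $r<L$, the transmissions must just fill the frame. In a blocked step, they need only fit inside it. A blocked final step costs nothing, because an empty queue then holds up the update past the threshold.

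**Theorem 2.** Under the SPQ and Assumption 1, the decay rate exists and equals
$$\gamma^{\rm SPQ}(k)=\inf_{\text{violating paths}}\ \sum_{r=0}^Lc_r.\tag{7}$$

*Proof.* Appendix B proves the upper bound on the probability, and Appendix C proves the matching lower bound. ∎

**Remark 1.** A finite value in (7) is the least of finitely many convex programs. Indeed, by Lemma 2(a), a path has at most $p^+/\alpha_1$ blocked steps. Any $\ell$ free steps before $L$ cost at least $J^+(p^+,\ell b)$, which tends to infinity with $\ell$. So any finite upper bound on (7) bounds $L$. Now fix $\rho$, the block containing each $z_r$, the blocked steps, and a group attaining (4) at each blocked step. Since $\psi_h$ is affine on each block, the constraints become linear (some are strict), and the cost is convex.

### C. Explicit forms of the decay rate under the SPQ

We first compare the two disciplines. Define
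$$\gamma_0=\inf J^+\big(\beta-a_{r-\ell},\,(d_h+\ell)b\big).$$
The infimum is over all blocks, where $h$, $r$, and $\beta$ are the group, round, and right end of the block, and over $0\le\ell\le r$. Since $\beta-a_{r-\ell}\le\ell+1$, we have $\gamma_0\ge J^+(1,b)$.

**Corollary 1.** $\min\{\gamma^{\rm SPQ}(k),\gamma_0\}=\min\{\gamma^{\rm IPQ}(k),\gamma_0\}$.

*Proof.* Run both systems with the same $V_j$. Suppose that each IPQ transmission $j\le j^+$ begins before its source generates another packet. By induction on $j$, the two systems then agree through transmission $j^+$.

Otherwise, one of finitely many blocks, say that of group $h$ in round $r$, ends at or after $(r+d_h)nb$ in the IPQ system. Apply the second equality in (2) to the last transmission of that block. The Chernoff bound shows that this has probability $O(e^{-n\gamma_0})$. The two violation probabilities differ by at most this amount. ∎

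In particular, for fixed $y$ with $J^+(m_0,y)<\infty$, the two rates coincide for all sufficiently large $b$. This proves, for any number of groups, an observation made for one group in [1].

We next compare (7) with the exponent $J^+(p^+-p^-,y)$ of [1, Theorem 3].

**Corollary 2.** Suppose that $g=1$ or $\mu\alpha_1>b$. Then
$$\gamma^{\rm SPQ}(k)=\inf\Big\{\sum_{r<\rho}c_r+J^+(p^+-z_\rho,y)\Big\}\ \ge\ J^+(p^+-p^-,y).\tag{8}$$
The infimum is over positive multiples $\rho$ of $d_g$ and strictly increasing feasible sequences $(z_0,\dots,z_\rho)$ with $p^-\le z_\rho<p^+$. If $\mu\alpha_1>b$, the gap in the inequality is $O(1/k)$ as $k\to\infty$.

*Proof.* See Appendix D. ∎

### D. Homogeneous case under the SPQ

Let $\eta=1$, and drop the group index.

**Corollary 3.** If $\mu\le b$, then
$$\gamma^{\rm SPQ}(k)=\min\Big\{J^+(u,y),\ \min_{1\le\ell\le k-1}\big[J^+(\ell+u-s_\ell,\ell b)+J^+(s_\ell,y)\big]\Big\},\tag{9}$$
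where $s_\ell$ is the point of $[u,1]$ nearest to $y(\ell+u)/(y+\ell b)$.

*Proof.* See Appendix D. ∎

In (9), $\ell$ slow frames move the source from position $u$ to position $s_\ell$ within a frame. Over a long horizon, such slips accumulate and the initial position is forgotten.

**Theorem 3.** Let $\eta=1$, and suppose that Assumption 1 holds and $v_{\min}<b<v_{\max}$. For all sufficiently large $n$, the SPQ limit $P_n=\lim_{k\to\infty}\Pr(A_i(k)\ge nx)$ exists and is the same for every $i\in[n]$. It satisfies
$$\frac1n\Pr(S_n\ge ny)\le P_n\le\Pr(S_{n+1}\ge ny).\tag{10}$$
Consequently, $-\frac1n\log P_n\to J^+(1,y)$.

*Proof.* See Appendix E. ∎

The upper bound in (10) is due to [2]. The lower bound shows that its exponent is exact in the long run.

## V. Discussion and Numerical Examples

The values below are evaluations of the preceding formulas.

**Example 1 (the SPQ can have the smaller rate).** Let $(d_1,d_2)=(1,2)$, $\alpha_1=\alpha_2=1/2$, and $b=1$. Let $V$ be exponential with mean one, so that $J(m,t)=t-m-m\log(t/m)$. Take $g=1$, $u=1/4$, $k=4$, and $x=7/4$. Then $p^-=7/4$, $p^+=11/4$, and $y=3/4$.

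The four terms in (3) are approximately $0.2253$, $0.0794$, $0.2090$, and $0.1471$. Hence $\gamma^{\rm IPQ}(4)=J(5/4,7/4)$.

Every term $J^+(m,t)$ in the definition of $\gamma_0$ has either $(m,t)=(1/2,1)$, or $t\ge2$ and $m\le3t/4$. The pair $(3/2,2)$ occurs, and $J(1/2,1)\approx0.1534$. Thus $\gamma_0=J(3/2,2)\approx0.0685$, and Corollary 1 gives $\gamma^{\rm SPQ}(4)\ge\gamma_0$.

Now take $\rho=3$ and $\mathbf z=(0,\,3/4,\,3/2-\epsilon,\,2-\epsilon)$. This is a violating path with cost $J(3/4,1)+J(3/4-\epsilon,1)$. Letting $\epsilon\downarrow0$ shows that $\gamma^{\rm SPQ}(4)=\gamma_0$.

| Discipline | Rate bounds from [1], with $\theta\ge0$ | Exact rate |
|---|---|---|
| IPQ | between $0$ and $0.2254$ | $\frac12-\frac54\log\frac75\approx0.0794$ |
| SPQ | at least $0$ | $\frac12-\frac32\log\frac43\approx0.0685$ |

Here a small slip in group 1 places all of group 2 ahead of the source in a later frame.

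**Example 2 (the earlier SPQ bound can fail).** Let $(d_1,d_2,d_3)=(1,2,4)$, $(\alpha_1,\alpha_2,\alpha_3)=(0.1,0.1,0.8)$, and $b=1$. Let $V$ be exponential with mean $2.2$. Consider the last source of group 2, with $k=3$ and $x=3$.

By the law of large numbers, round 0 ends near $2.2n$ and round 1 near $2.42n$. The queues of group 1 are then empty. With probability tending to one, rounds 2, 3, and 4 therefore begin at $3n$, $4n$, and $5n$. The second update of the source carries the packet generated at $2n$, and its third update ends near $5.44n$. So the violation probability tends to one.

By contrast, [1, Theorem 3] gives the positive exponent $J^+(0.3,1)$. The recursion behind that bound, [1, Lemma 4], treats rounds as remaining aligned with the arrivals, and they do not remain so here.

Finally, consider one group with $\mu<b<v_{\max}$ under Assumption 1. Subadditivity in (9) gives $\gamma^{\rm SPQ}(k)\ge\gamma^{\rm IPQ}(k)$ for every fixed $k$. This ordering can reverse in the long run. If $u\mu<y<\mu$, then $\inf_k\gamma^{\rm IPQ}(k)>0$, whereas (10) gives $P_n\ge(1-o(1))/n$ under the SPQ. In particular, the limits $n\to\infty$ and $k\to\infty$ cannot be exchanged. For mean peak age in priority queues, Xu and Gautam [16] also found cases in which keeping all packets does better than a single buffer.

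## VI. Conclusion

We have determined the decay rate of the peak-age violation probability under GRR for fixed updates and source indices proportional to $n$, with Assumption 1 required for the SPQ. We have also obtained long-run rates for the stable IPQ and, under the condition of Theorem 3, for the homogeneous SPQ. The long-run rate of the heterogeneous SPQ remains open. Our SPQ formula also does not cover source indices $i=o(n)$ or the endpoint atoms excluded by Assumption 1.

## Appendix A: Proof of Theorem 1

Let $Q_\ell=\Pr(S_{nm_\ell}\ge n(y+\ell b))$. By (2),
$$\max_\ell Q_\ell\le\Pr\big(A_{g,i}(k)\ge nx\big)\le\sum_\ell Q_\ell.\tag{11}$$
There are finitely many terms, so (1) gives (3).

For (a), we use the Bahadur–Rao theorem [15]. It states that $\Pr(S_N\ge Nv)=\Theta(N^{-1/2}e^{-NI(v)})$ whenever $v=\Lambda'(\theta)>\mu$ for some $\theta$ in the interior of the domain. This applies to each minimizing term. The other terms are exponentially smaller.

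For (b), let $\tilde d$ be the least common multiple of the $d_h$, and fix a residue class of $k$ modulo $\tilde d/d_g$. Within this class, $m_\ell$ does not depend on $k$, and only the range of $\ell$ grows. By (2), the violation probability increases to a limit. This limit satisfies (11) with $\ell$ ranging over all nonnegative integers.

Put $\bar\alpha=\sum_h\alpha_h/d_h$. Counting blocks gives $m_\ell\le\ell\bar\alpha+2$. Since $\mu\bar\alpha<b$, there is $\theta>0$ with $\delta=\theta b-\bar\alpha\Lambda(\theta)>0$. Then $Q_\ell\le e^{-n(\ell\delta-2\Lambda(\theta))}$. The sum over $\ell>\ell_0$ therefore has a decay rate that tends to infinity with $\ell_0$. It follows that the limit for this class has rate $\inf_{\ell\ge0}J^+(m_\ell,y+\ell b)$.

The long-run average is the mean of these finitely many limits, so its rate is the least of their rates. ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

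Fix a finite $\Gamma$ with $0\le\Gamma\le\gamma^{\rm SPQ}(k)$, and fix $\epsilon>0$. We show that the violation probability is at most $e^{-n(\Gamma-\epsilon)+o(n)}$.

*Step 1: Reduction to polynomially many events.* At least $n_1$ transmissions begin in each frame that has idle time. Hence
$$(R-d_g)nb\le B_{j^-}\le S_{j^+}+nbp^+/\alpha_1.$$
By the Chernoff bound, there is a constant $\rho_0$ with $\Pr(R>\rho_0)\le e^{-n\Gamma}$.

Fix a multiple $\rho\le\rho_0$ of $d_g$, and put $L=\rho+q$ and $T=n(Lb+\tau)$. By (5), a violation with $R=\rho$ means $D_{j^+}\ge T$. This forces $X_L\le j^+$. It therefore suffices to bound, uniformly, the polynomially many events
$$\mathcal E=\{R=\rho,\ X_r=\xi_r\text{ for }r\le L,\ D_{j^+}\ge T\}.$$
Fix a nonempty one.

*Step 2: A nearby violating path.* Let $\hat\xi_r=\min\{\xi_r,j^+-1\}$. The sequence $\hat{\boldsymbol\xi}/n$ is feasible, since truncation only shrinks each interval $[\xi_{r_h}/n,\xi_{r+1}/n)$. Put $\hat Y_r=n\Psi_r(\hat{\boldsymbol\xi}/n)$. Call $r<L$ *tight* if $\hat\xi_{r+1}=\hat Y_r$, and call $L$ tight if $\hat Y_L<j^+$.

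Starting from $z_0=0$, we construct $\mathbf z$ with $\lfloor nz_r\rfloor=\hat\xi_r$. Given $z_0,\dots,z_r$, Lemma 2(b) gives $\lfloor n\Psi_r(\mathbf z)\rfloor=\hat Y_r$.

If $r<L$ is tight, set $z_{r+1}=\Psi_r(\mathbf z)$. This exceeds $z_r$ by Lemma 2(a). If $r<L$ is not tight, choose
$$\max\{z_r,\hat\xi_{r+1}/n\}<z_{r+1}<(\hat\xi_{r+1}+1)/n.$$
This interval is nonempty, and its right end is at most $\hat Y_r/n\le\Psi_r(\mathbf z)$.

Since $\hat\xi_\rho\ge j^-$ and $\hat\xi_L<j^+$, the result is a violating path. Its blocked steps are exactly the tight ones, and $|nz_r-\xi_r|\le1$ for all $r\le L$.

*Step 3: The BS is busy throughout each free step.* Associate with step $r$ the time interval $[rnb,rnb+nt_r)$. Suppose that the BS idles in this interval on $\mathcal E$. By Lemma 3, transmission $Y_r$ is then completed before $T$, so $Y_r<j^+$. Thus truncation leaves $\xi_0,\dots,\xi_r$ unchanged, and $\hat Y_r=Y_r$. If $r<L$, we also have $\hat\xi_{r+1}=\xi_{r+1}=Y_r$. In either case, $r$ is tight.

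*Step 4: A Chernoff bound with one parameter per step.* Let $\mathcal K$ be a compact interval that contains $0$ and on which $\Lambda$ is finite. Choose $\theta_r\in\mathcal K$ subject to the following restrictions:

- $\theta_r\le0$ if $r<L$ is blocked;
- $\theta_L\ge0$, with $\theta_L=0$ if $L$ is blocked.

Let $\theta(t)$ equal $\theta_r$ on the time interval of step $r$, and $0$ from time $T$ on. Put $\xi_{L+1}=j^+$. For $j\le j^+$, define $\lambda_j=\max\mathcal K$ if $j\in\{\xi_1,\dots,\xi_L\}$. Otherwise, define $\lambda_j=\theta_r$, where $\xi_r<j\le\xi_{r+1}$. On $\mathcal E$,
$$n\sum_{r=0}^L\theta_rt_r\ \le\ \sum_{j\le j^+}\int_{B_j}^{D_j}\theta(t)\,dt\ \le\ \sum_{j\le j^+}\lambda_jV_j.$$
The first inequality holds because, by Step 3, $\theta(t)\le0$ whenever the BS is idle. For the second, a transmission with $\xi_r<j<\xi_{r+1}$ and $r<L$ lies entirely in frame $r$. A transmission with $j>\xi_L$ meets only the values $\theta_L\ge0$ and $0$. The remaining transmissions have the largest possible weight.

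The weights $\lambda_j$ are deterministic. At most $L$ of them are exceptional, and $|\xi_{r+1}-\xi_r-n\Delta_r|\le2$. Markov's inequality therefore gives
$$\log\Pr(\mathcal E)\le-n\sum_{r=0}^L\big(\theta_rt_r-\Delta_r\Lambda(\theta_r)\big)+(4L+2)\max_{\mathcal K}|\Lambda|.$$
Optimizing each $\theta_r$ yields $\log\Pr(\mathcal E)\le-n\sum_rc_r^{\mathcal K}+O(1)$. Here $c_r^{\mathcal K}$ is (6) with each supremum restricted to $\mathcal K$.

*Step 5: Removal of the restriction.* The functions $J(\cdot,b)$ and $J^-(\cdot,b)$ on $[0,1]$, and $J^+(\cdot,\tau)$ on $[0,p^+]$, are continuous as maps into $[0,\infty]$. For $m>0$, they equal $mI(b/m)$, $mI(\min\{b/m,\mu\})$, and $mI(\max\{\tau/m,\mu\})$. By Assumption 1, $I$ can be discontinuous only at $v_{\min}$, and only if $v_{\min}<\min\{b,\mu\}$. At $m=0$, continuity follows from lower semicontinuity and convexity, since each function is finite at some positive $m$.

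Truncate these functions at $\Gamma$. As $\mathcal K$ increases to the domain of $\Lambda$, their truncated restricted versions increase to them. By Dini's theorem, the convergence is uniform. Since $L\le\rho_0+q$, one choice of $\mathcal K$ gives, for every event $\mathcal E$,
$$\sum_rc_r^{\mathcal K}\ge\sum_r\min\{c_r,\Gamma\}-\epsilon\ge\Gamma-\epsilon.$$
The last inequality uses $\sum_rc_r\ge\gamma^{\rm SPQ}(k)\ge\Gamma$. Summing over the events of Step 1 completes the proof. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

Since $\Psi_r$ is discontinuous, we must control each $X_r$ exactly. The next lemma shows that this has no extra exponential cost.

**Lemma 4.** Let Assumption 1 hold, let $N/n\to m\in(0,1]$, and fix $K_0\ge0$.

(a) If $J^-(m,b)<\infty$, then $\Pr(K_0+S_N<nb)\ge e^{-nJ^-(m,b)-o(n)}$.

(b) If $J(m,b)<\infty$, there is a constant $K$, independent of $K_0$, such that
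$$\inf_{0\le w\le K_0}\Pr\big(w+S_{N-1}<nb\le w+S_N\le nb+K\big)\ge e^{-nJ(m,b)-o(n)}.$$

*Proof.* (a) Let $s=\min\{b/m,\mu\}$. Since $I(s)<\infty$, Assumption 1 gives $v_{\min}<s<v_{\max}$. Apply the second part of (1) at $v\in(v_{\min},s)$ with $\delta<s-v$. Then let $v\uparrow s$.

(b) Let $s=b/m$. Again $v_{\min}<s<v_{\max}$. Since $V>0$, we can choose
$$0<v_1\le v_2<s<v_3<v_4<v_3+v_1$$
so that $[v_1,v_2]$ and $[v_3,v_4]$ each have probability at least some $\pi_0>0$. Put $\kappa=\min\{s-v_2,v_3-s\}$ and
$$E_j=w+S_j+(N-1-j)s-nb+v_3+v_1-s.$$
Then $E_{j+1}=E_j+V_{j+1}-s$.

Fix $\delta\in(0,m)$, and let $M=\lceil\delta n\rceil$ and $j_0=N-1-M$. Uniformly in $w$, we have $E_{j_0}=S_{j_0}-j_0s+o(n)$. By (1), the event $|E_{j_0}|\le\kappa M$ has probability at least $e^{-nJ(m,b)-o(n)}$.

We use the next $M$ transmissions to correct this error. Require $V_{j+1}\in[v_1,v_2]$ when $E_j\ge0$, and $V_{j+1}\in[v_3,v_4]$ when $E_j<0$. Each requirement has conditional probability at least $\pi_0$.

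Under this rule, $E_j$ cannot leave or jump over the interval $[v_1-s,v_4-s]$. From outside, it moves toward that interval by at least $\kappa$ per transmission. Hence $E_{N-1}$ lies in the interval, which means
$$nb-v_3\le w+S_{N-1}\le nb-v_3+v_4-v_1<nb.$$
Finally, require $V_N\in[v_3,v_4]$. The event in (b) then holds with $K=v_4$. Its probability is at least $\pi_0^{M+1}e^{-nJ(m,b)-o(n)}$. Let $\delta\downarrow0$. ∎

Now fix a violating path of finite cost. Put $\xi_r=\lfloor nz_r\rfloor$ and $N_r=\xi_{r+1}-\xi_r$, so that $N_r/n\to\Delta_r\in(0,1]$ for $r<L$. Let $K\ge0$ dominate the constants of Lemma 4(b) for all free steps before $L$. Define
$$\mathcal F_r=\{X_{r'}=\xi_{r'}\text{ for all }r'\le r,\ \ D_{\xi_r}\le rnb+K\}.$$
This event is determined by $V_1,\dots,V_{\xi_r}$, and $\mathcal F_0$ is certain.

On $\mathcal F_r$, for large $n$, transmission $\xi_r+1$ begins at $rnb+w$, where $w=(D_{\xi_r}-rnb)^+\le K$. By Lemma 2(b), $Y_r=\lfloor n\Psi_r(\mathbf z)\rfloor$. For $r<L$, it follows that $\xi_{r+1}\le Y_r$, with equality if the step is blocked.

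Apply Lemma 4 to the next $N_r$ transmission times, which are independent of the earlier ones. For a blocked step, part (a) completes transmission $Y_r$ inside the frame. For a free step, part (b) makes transmission $\xi_{r+1}$ begin inside the frame and end between $(r+1)nb$ and $(r+1)nb+K$. Both outcomes imply $\mathcal F_{r+1}$. Therefore
$$\Pr(\mathcal F_L)\ge\exp\Big\{-n\sum_{r<L}c_r-o(n)\Big\}.$$

On $\mathcal F_L$, we have $X_\rho\ge j^-$ and $X_L<j^+$. Thus $R\le\rho$, and by (5) it suffices to have $D_{j^+}\ge n(Lb+\tau)$.

If step $L$ is blocked, then $Y_L<j^+$ and this holds automatically. If it is free, it suffices that $V_{\xi_L+1}+\dots+V_{j^+}\ge n\tau$. This sum is independent of $\mathcal F_L$ and has $\lceil n\Delta_L\rceil$ terms. By (1), the event has probability at least $e^{-nc_L-o(n)}$. Taking the infimum of the cost over violating paths completes the proof. ∎

## Appendix D: Proofs of Corollaries 2 and 3

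*Proof of Corollary 2.* We claim that $c_r\ge J^+(\Delta_r,t_r)$ for every $r\ge\rho$. This is clear for free steps.

If $g=1$, Lemma 2(a) gives $\nu_1(\Psi_r(\mathbf z))\ge\nu_1(p^-)+\alpha_1=\nu_1(p^+)$. Since $u>0$, this implies $\Psi_r(\mathbf z)\ge p^+$, so no such step is blocked. If $\mu\alpha_1>b$, a blocked step has $\Delta_r\ge\alpha_1$, and hence $J^+(\Delta_r,t_r)=0$. This proves the claim. By subadditivity, $\sum_{r\ge\rho}c_r\ge J^+(p^+-z_\rho,y)$.

Conversely, extend $(z_0,\dots,z_\rho)$ by $q$ steps of length $\sigma b$, where $\sigma=\min\{(p^+-z_\rho)/y,\,1/\mu\}$. Then $z_L<p^+$. The added steps are feasible and free, either because $\Psi_r(\mathbf z)\ge p^+$ or because $\sigma b<\alpha_1$.

If $\sigma=1/\mu$, all steps from $\rho$ on cost zero. Otherwise, homogeneity bounds their total cost by $J^+(p^+-z_\rho,y)$. This proves the equality in (8). The inequality follows from monotonicity of $J^+$.

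Finally, let $\mu\alpha_1>b$, and let $\rho$ be the least multiple of $d_g$ with $\rho b\ge\mu p^-$. Reach $p^-$ in $\rho$ equal steps. They are free because $p^-/\rho\le b/\mu<\alpha_1$, and their total cost is $p^-I(\rho b/p^-)$. We have $0\le\rho b/p^--\mu<d_gb/p^-$ and $p^-\ge(k-2)\alpha_g$. Since $V$ is nondegenerate, $I(v)=O((v-\mu)^2)$ near $\mu$. The cost is therefore $O(1/k)$. ∎

*Proof of Corollary 3.* Here $p^+=k-1+u$, $p^-=p^+-1$, and $\Psi_r(\mathbf z)=z_r+1$. Since $\mu\le b$, a blocked step costs zero and a free step before $\rho$ costs $J^+(\Delta_r,b)$.

Consider a sequence in (8) with $\ell'$ free steps, and put $s=p^+-z_\rho\in(0,1]$. If $s\le u$, its value is at least $J^+(u,y)$.

Suppose $s>u$. From $k-2<z_\rho\le\rho$ we get $\rho\ge k-1$. Put $\ell=\ell'-(\rho-k+1)$. The free steps have total length $\ell+u-s\ge0$, so $\ell\ge1$. Also $\ell\le\ell'$ and $\ell\le k-1$. By subadditivity and monotonicity, the value is at least
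$$f_\ell(s)=J^+(\ell+u-s,\ell b)+J^+(s,y).$$

For each $s\in(u,1]$, the value $f_\ell(s)$ is attained with $\rho=k-1$, using $\ell$ free steps of length $1-(s-u)/\ell$ and otherwise blocked steps. Using only blocked steps attains $J^+(u,y)\le f_\ell(u)$.

The function $f_\ell$ is convex on $[0,\ell+u]$. By subadditivity and homogeneity, it is minimized at $s=y(\ell+u)/(y+\ell b)$. Its minimum over $[u,1]$ is therefore attained at $s_\ell$. ∎

## Appendix E: Proof of Theorem 3

For $j>n$, let $U_j$ be the first multiple of $nb$ strictly after $B_{j-n}$. For $j\le n$, let $U_j=0$. Let $Z_j$ be the indicator of $D_j-U_j\ge ny$. By (5), $\Pr(A_i(k)\ge nx)=\mathbb EZ_{(k-1)n+i}$.

*Existence of the limit.* End a cycle with each frame that contains idle time. Every source begins and completes a transmission in such a frame. At the end of the frame, the system is therefore in its initial state up to a cyclic relabeling. That instant is also the value of $U_j$ for the next $n$ transmissions. The number $N$ of transmissions in the first cycle is a stopping time for $(V_j)$, so $(Z_j)$ regenerates at the ends of cycles.

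Since $v_{\min}<b$, we have $\Pr(N=n)>0$. For large $n$, we also have $\Pr(N=2n-1)>0$. Indeed, $J(1,b)<\infty$, so Lemma 4(b) lets exactly $n-1$ transmissions begin in frame 0, and Lemma 4(a) lets the next $n$ finish inside frame 1. As $\gcd(n,2n-1)=1$, the cycle length is aperiodic.

Choose $0<v_1\le v_2<b$ with $\Pr(v_1\le V\le v_2)>0$. Consider a run of $\lceil2nb/v_1\rceil$ consecutive transmission times in $[v_1,v_2]$. If no cycle ended during the run, it would cover a whole frame. At least $nb/v_2-1$ transmissions would then begin in that frame. For large $n$, this exceeds the maximum of $n$ allowed by Lemmas 2(a) and 3. Hence $N$ has a geometrically bounded tail and a finite mean.

For a regenerative sequence of indicators with an aperiodic cycle length of finite mean, the expectations converge [17, Chapter VI]. Thus $\mathbb EZ_j$ has a limit $P_n$, which is common to all sources.

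*The bounds.* The upper bound in (10) follows from Proposition 1.

For the lower bound, let $\mathcal G_j$ be the event that $j$ is the last transmission to begin in its frame. This event is determined by $V_1,\dots,V_j$. On $\mathcal G_j$, we have $U_{j+n}\le B_{j+1}$, and so
$$D_{j+n}-U_{j+n}\ge V_{j+1}+\dots+V_{j+n}.$$
By independence, $\mathbb EZ_{j+n}\ge\Pr(\mathcal G_j)\Pr(S_n\ge ny)$.

At most $n$ transmissions begin in a frame, so at least one of any $n$ consecutive events $\mathcal G_j$ occurs. Summing over $n$ consecutive indices and letting them tend to infinity gives $nP_n\ge\Pr(S_n\ge ny)$.

The decay rate now follows from (1), the Chernoff bound, and the continuity of $J^+(\cdot,y)$, which holds as in Step 5 of Appendix B. ∎

## References

[1] K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Scheduling for periodic multi-source systems with peak-age violation guarantees," *IEEE Trans. Commun.*, vol. 71, no. 12, pp. 7102–7116, 2023. arXiv:2308.05445.

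[2] G.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Outage analysis of age-of-information for multi-source systems," arXiv:2206.04303, 2022.

[3] K.-Y. Lin, W.-L. Lu, Y.-P. Hsu, and Y.-C. Huang, "Randomized scheduling for periodic multi-source systems with PAoI violation guarantees," arXiv:2501.17412, 2025.

[4] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[5] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1183–1210, 2021.

[6] J.-B. Seo and J. Choi, "On the outage probability of peak age-of-information for D/G/1 queuing systems," *IEEE Commun. Lett.*, vol. 23, no. 6, pp. 1021–1024, 2019.

[7] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," *IEEE Trans. Commun.*, vol. 69, no. 1, pp. 365–381, 2021.

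[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, pp. 2637–2650, 2018.

[9] Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, "Timely status update in wireless uplinks: Analytical solutions with asymptotic optimality," *IEEE Internet Things J.*, vol. 6, no. 2, pp. 3885–3898, 2019.

[10] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647, 2019.

[11] D. D. Botvich and N. G. Duffield, "Large deviations, the shape of the loss curve, and economies of scale in large multiplexers," *Queueing Syst.*, vol. 20, pp. 293–320, 1995.

[12] C. Courcoubetis and R. Weber, "Buffer overflow asymptotics for a switch handling many traffic sources," *J. Appl. Probab.*, vol. 33, pp. 886–903, 1996.

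[13] N. Likhanov and R. R. Mazumdar, "Cell loss asymptotics for buffers fed with a large number of independent stationary sources," *J. Appl. Probab.*, vol. 36, pp. 86–96, 1999.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[16] J. Xu and N. Gautam, "Peak age of information in priority queueing systems," arXiv:1906.12278, 2019.

[17] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
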